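\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\Large\bf Stability and convergence rates of kernel-based\\
collocation methods for Zakai equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakano's error bound for explicit Wendland kernel collocation of Zakai equations
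contains an uncontrolled amplification factor. For smooth data and scattered
points, and under a time-step restriction, we remove this factor in two cases:
uniformly parabolic equations with the standard kernels (sufficiently smooth ones
if the dimension $d$ is odd), and degenerate equations with the exponent of the
kernel raised by two. Up to a domain truncation term, the spatial order of the
pointwise mean-square error for a $C^{2\tau}$ kernel improves from $2\tau-3$ to
$2\tau+d-1$ and $2\tau+d-3$, respectively. In the first case, for nonzero Schwartz
data and quasi-uniform points in a polynomially growing cube, the interior
mean-square $L^2$ error of the reconstructed solution has exact spatial order
$4\tau+2d-2$. For a degenerate equation in one dimension, the standard kernels are
shown to diverge on uniform grids.
\end{abstract}

\section{Introduction}\label{sec:1}

The subject of this paper is the numerical solution of the Zakai equation
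\begin{equation}\label{eq:zakai}
 du(t,x)=L_0u(t,x)\,dt+\sum_{k=1}^mL_ku(t,x)\,dW_k(t),\qquad u(0,x)=u_0(x),
\end{equation}
on $[0,T]\times\R^d$. It is driven by a standard Wiener process
$(W_1,\dots,W_m)$, and its operators are
\[
 L_0f=\frac12\sum_{i,j=1}^d\partial_i\partial_j(a_{ij}f)+\sum_{i=1}^d\partial_i(b_if),
 \qquad
 L_kf=\beta_kf+\sum_{i=1}^d\partial_i(\gamma_{ik}f),\quad k=1,\dots,m .
\]
In nonlinear filtering, $u$ is the unnormalized conditional density of a partially
observed diffusion; see Rozovskii \cite{roz} and Bain and Crisan \cite{bc}. On
lattices, extrapolated finite differences approximate $u$ to high spatial order,
even for degenerate equations (Hall \cite{hall}, Gerencs\'er and Gy\"ongy
\cite{gg}).

Kernel collocation, which goes back to Kansa \cite{kan}, needs no lattice. Let $I$
denote interpolation on a finite set $\Gamma\subset(-R,R)^d$ by translates of a
positive definite function $\Phi$. Nakano \cite{nak} applies the explicit Euler
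method to \eqref{eq:zakai} with $L_kI$ in place of $L_k$. For the standard Wendland
kernel $\Phi_{d,\tau}$, $\tau\ge3$, his main theorem bounds the pointwise
mean-square error by
\begin{equation}\label{eq:old}
 C\exp(T\kappa_h)\bigl(\Delta t+h^{2\tau-3}\bigr).
\end{equation}
Here $h$ is the fill distance of $\Gamma$, and $\kappa_h$ is built from absolute
row sums of the discretized operators. Convergence follows only if \eqref{eq:old}
tends to zero, and this never happens when $a\not\equiv0$
(Remark \ref{rem:balance}). Earlier versions of \cite{nak} asserted convergence for
concrete kernels and points, but these assertions have been withdrawn.

We analyze the same scheme, under the same smoothness hypotheses, in two cases.
Case (P) covers uniformly parabolic equations and the kernels $\Phi_{d,\tau}$, with
any $\tau\ge3$ if $d$ is even and with $\tau$ above an explicit threshold if $d$ is
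odd. Case (D) covers all equations admitted in \cite{nak}, including degenerate
ones, with the exponent in the definition of the kernel raised by two. If $q$ is the
minimal distance between the points, we require $\Delta t\le c_0q^2$ in case (P) and
$\Delta t\le c_0q^4$ in case (D). The results are as follows.
\begin{enumerate}[\rm (a)]
\item For arbitrary scattered points, the factor $\exp(T\kappa_h)$ disappears, and
the exponent $2\tau-3$ becomes $2\tau+d-1$ in case (P) and $2\tau+d-3$ in case (D).
The bound is uniform over $\R^d$. It contains an additive truncation term, which
depends only on $R$ and vanishes as $R\to\infty$ (Theorem \ref{thm:main}).
\item Suppose also that the points are quasi-uniform, $u_0$ is a Schwartz function,
and $R\ge h^{-\kappa}$ for some $\kappa>0$. Outside a boundary layer of width
$\log(1/h)$, the mean-square $L^2$ error is then $O(\Delta t+h^{4\tau+2d-2})$ in
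case (P) and $O(\Delta t+h^{4\tau+2d-6})$ in case (D). In case (P), for the
interpolant of the computed nodal values, the spatial exponent is exact for every
such equation with $u_0\ne0$ and every such family of points. For $d=1$ this gives
the exact pointwise exponent $4\tau$ (Theorem \ref{thm:sharp}).
\item Some restriction like (P) or (D) is necessary. For a degenerate equation with
$d=1$, the scheme with $\Phi_{1,\tau}$ diverges on a sequence of uniform grids,
however small the time steps are (Theorem \ref{thm:div}).
\end{enumerate}
We do not decide whether the threshold on $\tau$ in odd dimensions is needed, nor
whether the exponents in case (D) are optimal.

\paragraph{Relation to earlier work.}
Since $I$ is an orthogonal projection in the native space of $\Phi$, collocation is a
Galerkin method in that space. This point of view is classical for splines (Arnold
and Wendland \cite{aw}). Hangelbroek, Rieger and Wright \cite{hrw1,hrw2} obtain
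stability and spectral estimates for kernel differentiation matrices on closed
manifolds when the operator is symmetric in the native space. Here the operators
have variable coefficients, the noise contains derivatives, and the points fill only
a part of the domain. Our stability argument follows the usual pattern for Galerkin
approximations of stochastic evolution equations (see Gy\"ongy and Millet \cite{gm}).
The approximation operator in Lemma \ref{lem:approx} is that of DeVore and Ron
\cite{dr}. Direct and inverse estimates above the native space, of the type in
Lemmas \ref{lem:approx} and \ref{lem:inverse}, are due to Hangelbroek and Rieger
\cite{hr}; we prove the versions we need, with constants independent of $R$. The gain
in (b) is an analogue for \eqref{eq:zakai} of Schaback's doubling of the
interpolation order \cite{sch}.

Section \ref{sec:2} collects estimates for the equation and the kernel.
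Section \ref{sec:3} contains the convergence theorems and their proofs.
Section \ref{sec:4} treats the test problem of \cite{nak} and the divergent example.

\section{Preliminaries}\label{sec:2}

\subsection{Notation}

Let $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\widehat f$ be the unitary Fourier
transform. For a matrix, $|\cdot|$ is the spectral norm. We write $(\cdot,\cdot)$ for
the $L^2(\R^d)$ inner product and the dualities extending it, and $J^r$ for the
Fourier multiplier $\langle\xi\rangle^r$. The space $H^r=H^r(\R^d)$ has inner product
$(f,g)_r=(J^rf,J^rg)$ and norm $\|\cdot\|_r$. On an open set $U$ we use the
restriction norm $\|f\|_{H^r(U)}=\inf\{\|g\|_r:g|_U=f\}$. For $r>d/2$ it dominates
$\sup_U|f|$, with a constant independent of $U$. The Schwartz space is $\mathcal S$.
We fix a smooth function $\zeta:\R^d\to[0,1]$ supported in $\{|x|\le1/4\}$ with
$\zeta(0)=1$.

Let $\Psi^r$ be the class of pseudodifferential operators with symbols in
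$S^r_{1,0}$, uniformly in $x$. It is closed under adjoints, and its members map
$H^{p+r}$ boundedly into $H^p$. Moreover, $\Psi^r\Psi^p\subset\Psi^{r+p}$ and
$[\Psi^r,\Psi^p]\subset\Psi^{r+p-1}$. Each of the corresponding bounds involves
finitely many symbol seminorms \cite[Section 18.1]{hor}.

Positive constants $c,C$ may depend on the equation, on $u_0$, on the kernel and on
the parameters fixed in a statement. They never depend on $\Gamma$, $R$ or the time
grid.

\subsection{Zakai equations}

Only the symmetric part of $a$ enters $L_0$, so we take $a$ symmetric. The following
hypothesis, which is that of \cite{nak}, is in force throughout.

\begin{assum}\label{as:eq}
The coefficients $a,b,\beta,\gamma$ are smooth and bounded together with all their
derivatives, $u_0\in H^r$ for all $r$, and
\[
 \lambda:=\inf_{x\in\R^d,\ |\xi|=1}
 \xi^{\mathsf T}\bigl(a(x)-\gamma(x)\gamma(x)^{\mathsf T}\bigr)\xi\ge0 .
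\]
\end{assum}

The equation is called uniformly parabolic if $\lambda>0$. Put
$\bar\lambda=\sup|a|+\sup|\gamma\gamma^{\mathsf T}|$ and $W_0(t)=t$. Let $\sigma_0=2$
and $\sigma_k=1$ for $k\ge1$, so that $L_k\in\Psi^{\sigma_k}$. By Gerencs\'er,
Gy\"ongy and Krylov \cite[Theorem 2.1]{ggk}, equation \eqref{eq:zakai} has a unique
solution, which is continuous in every $H^r$ and satisfies
$\E\sup_t\|u(t)\|_r^2<\infty$. Hence \eqref{eq:zakai} holds in every $H^r$, and
\begin{equation}\label{eq:holder}
 \E\|u(t)-u(t')\|_r^2\le C|t-t'| .
\end{equation}

By a \emph{weight} we mean a bounded smooth function $\omega>0$ such that all
derivatives of $\log\omega$ of order at least one are bounded. The operator
$L_k^\omega=\omega L_k\omega^{-1}$ then belongs to $\Psi^{\sigma_k}$ and has the same
principal part as $L_k$. In the next two lemmas, $C$ depends on $\omega$ only through
these derivative bounds. The first is a form of the Krylov--Rozovskii estimate for
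degenerate equations (see \cite{roz,ggk}). We give a proof because we need
noninteger orders.

\begin{lem}\label{lem:energy}
For $r\in\R$, a weight $\omega$ and $f\in H^{r+2}$,
\[
 2(L_0^\omega f,f)_r+\sum_{k=1}^m\|L_k^\omega f\|_r^2
 \le-\lambda\|\nabla f\|_r^2+C\|f\|_r^2 .
\]
\end{lem}

\begin{proof}
By density we may take $f\in\mathcal S$. Put $g=J^rf$ and
$\mathcal A=\dv((a-\gamma\gamma^{\mathsf T})\nabla\,\cdot\,)$. Then
$2L_0^\omega=\sum_{k\ge1}(L_k^\omega)^2+\mathcal A+P$, where $P$ is a real
first-order differential operator.

Let $M=J^rXJ^{-r}$, where $X$ is $P$ or $L_k^\omega$ with $k\ge1$. Since
$M-X\in\Psi^0$ and $X+X^*$ is a multiplication operator, $Z=M+M^*$ belongs to
$\Psi^0$. For $X=P$ this gives $(Pf,f)_r=\frac12(Zg,g)\le C\|g\|_0^2$. For
$X=L_k^\omega$ it gives
\[
 (X^2f,f)_r+\|Xf\|_r^2=(Mg,Zg)=\tfrac12\bigl(([Z,M]+Z^2)g,g\bigr)\le C\|g\|_0^2 .
\]
Finally, $\mathcal A$ is symmetric, so
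\[
 (\mathcal Af,f)_r
 =\tfrac12\bigl((J^r\mathcal AJ^{-r}+J^{-r}\mathcal AJ^r)g,g\bigr)
 =(\mathcal Ag,g)+\tfrac12\bigl(J^{-r}[J^r,[J^r,\mathcal A]]J^{-r}g,g\bigr).
\]
The operator in the last term belongs to $\Psi^0$, and
$(\mathcal Ag,g)\le-\lambda\|\nabla g\|_0^2$.
\end{proof}

\begin{lem}\label{lem:forced}
Let $r\ge0$, and let either $\ell=2$, or $\ell=1$ and $\lambda>0$. Let $e$ be a
continuous adapted $H^{r+3}$-valued process with $\E\sup_t\|e(t)\|_{r+3}^2<\infty$.
Suppose that $de=\sum_{k=0}^m(L_ke+f_k)\,dW_k$, where the $f_k$ are predictable and
$\E\int_0^T\|f_k\|_{r+1}^2dt<\infty$. Then, for any weight $\omega$,
\[
 \sup_{t\le T}\E\|\omega e(t)\|_{r+2-\ell}^2
 \le C\E\|\omega e(0)\|_{r+2-\ell}^2
 +C\sum_{k=0}^m\E\int_0^T\|\omega f_k\|_{r+2-\sigma_k}^2\,dt .
\]
\end{lem}

\begin{proof}
Put $p=r+2-\ell$ and $y=\omega e$, so that
$dy=\sum_k(L_k^\omega y+\omega f_k)\,dW_k$. By It\^o's formula in $H^p$ and
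Lemma \ref{lem:energy}, the drift of $\|y\|_p^2$ is at most
\[
 -\lambda\|\nabla y\|_p^2+C\|y\|_p^2
 +C\|y\|_{p+2-\ell}\sum_{k=0}^m\|\omega f_k\|_{r+2-\sigma_k}
 +\sum_{k=1}^m\|\omega f_k\|_{r+1}^2 .
\]
Apply Young's inequality to the product, using the negative term if $\ell=1$. Then
take expectations and apply Gronwall's lemma.
\end{proof}

\subsection{Kernel-based interpolation}

Fix an integer $\tau\ge3$, put
\[
 s=\tau+\frac{d+1}2 ,
\]
and fix an integer $\nu\ge s$. The Wendland kernel with exponent $\nu$ vanishes for
$|x|\ge1$, and for $|x|<1$ it is
\[
 \Phi(x)=c\int_{|x|}^1t\,(t^2-|x|^2)^{\tau-1}(1-t)^\nu\,dt .
\]
The choice $\nu=\lceil s\rceil$ gives the standard kernel $\Phi_{d,\tau}$. The choice
$\nu=\lceil s\rceil+j$ gives the restriction of $\Phi_{d+2j,\tau}$ to $\R^d$. The
standard kernels have strictly positive Fourier transforms
\cite[Theorem 10.35]{wen}, and hence so do their restrictions. We use the following
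expansion, due to Chernih and Hubbert \cite{ch} and stated in
\cite[Theorem 1]{bffp}: as $|\xi|\to\infty$,
\begin{equation}\label{eq:asym}
 \widehat\Phi(\xi)=c\,|\xi|^{-2s}\Bigl(1+O(|\xi|^{-2})
 +c_\nu|\xi|^{s-\nu}\bigl\{\cos\bigl(|\xi|-\tfrac\pi2(\nu+s)\bigr)+O(|\xi|^{-1})\bigr\}\Bigr),
\end{equation}
where $c_\nu=2^{1-s}$ when $\nu=s$. Set
\[
 \epsilon=2^{1-s}\quad\text{if }\nu=s,\qquad \epsilon=0\quad\text{if }\nu>s .
\]
The first alternative occurs only for $\Phi_{d,\tau}$ with $d$ odd.

Let $\Lambda$ be the Fourier multiplier $(2\pi)^{-d/2}/\widehat\Phi$, and write its
symbol as $\langle\xi\rangle^{2s}(1+\mu(\xi))$. Then $c\le1+\mu\le C$. Interpolation
does not depend on the constant factor in $\Phi$, and by \eqref{eq:asym} we can
choose this factor so that
\begin{equation}\label{eq:mu}
 \limsup_{|\xi|\to\infty}|\mu(\xi)|\le\epsilon,
 \qquad\text{and}\qquad
 |\mu(\xi)|\le C\langle\xi\rangle^{-2}\quad\text{if }\nu\ge s+2 .
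\end{equation}
For $\nu=s$ this uses
$(1-\epsilon^2)/(1+\epsilon\cos y)\in[1-\epsilon,1+\epsilon]$. All derivatives of
$\widehat\Phi$ are bounded, so those of $1/\widehat\Phi$ grow polynomially. Therefore
$\Lambda$ is continuous on $\mathcal S$.

The native space of $\Phi$ is $H^s$ with the equivalent inner product
$(f,g)_\Phi=(\Lambda f,g)$. For every $j$,
\begin{equation}\label{eq:dual}
 |(f,g)_\Phi|\le C\|f\|_{s+j}\|g\|_{s-j}.
\end{equation}
Let $R\ge1$, $\cO=(-R,R)^d$ and $\Gamma=\{x_1,\dots,x_N\}\subset\cO$. Define
\[
 h=\sup_{x\in\cO}\min_j|x-x_j|,\qquad q=\min_{j\ne l}|x_j-x_l|,\qquad
 V=\operatorname{span}\{\Phi(\cdot-x_j):1\le j\le N\}.
\]
We always assume $h\le1/2$. Since $\cO$ is connected, this implies $q\le2h\le1$. We
have $\Lambda\Phi(\cdot-x_j)=\delta_{x_j}$. Hence the operator $I$, which assigns to
$f$ the element of $V$ agreeing with $f$ on $\Gamma$, is the
$(\cdot,\cdot)_\Phi$-orthogonal projection onto $V$. Also $V\subset H^{s+2}$, because
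$s-2>d/2$.

\begin{lem}\label{lem:approx}
There is $h_0>0$ such that the following hold for $h\le h_0$.
\begin{enumerate}[\rm (i)]
\item If $g\in H^s$ vanishes on $\Gamma$, then $\|g\|_{L^2(\cO)}\le Ch^s\|g\|_s$.
\item There is a bounded linear map $\Pi:H^{2s}\to V$ such that
\[
 \|f-\Pi f\|_{s+j}\le Ch^{s-j}\|f\|_{2s}+C\|\Lambda f\|_{L^2(\R^d\setminus\cO)},
 \qquad j=0,1,2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
In the open unit cube, fix a unisolvent set for Lagrange interpolation by polynomials
of degree less than $s$. Choose $K$ so large that, whenever its points are moved by
at most $1/K$, they stay in the cube and remain unisolvent, with uniformly bounded
Lagrange polynomials. For $h\le1/K$, divide $\cO$ into congruent cubes $U$ of side
between $Kh$ and $2Kh$. After rescaling, each $U$ contains such a perturbed set made
of points of $\Gamma$. Interpolating on each cube, we obtain an operator
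$\mathcal Pg=\sum_lg(x_l)p_l$ with $p_l\in L^2(\cO)$.

For $d/2<r\le s$, Sobolev embedding, the Bramble--Hilbert lemma and scaling give
$\|g-\mathcal Pg\|_{L^2(U)}\le Ch^r|g|_{r,U}$. Here $|g|_{r,U}$ is the
Sobolev--Slobodeckij seminorm; see \cite{ds} for noninteger $r$. Summing the squares
over $U$ yields
\begin{equation}\label{eq:BH}
 \|g-\mathcal Pg\|_{L^2(\cO)}\le Ch^r\|g\|_r .
\end{equation}
This proves (i). For (ii), put
$\Pi f=\sum_l(\int_\cO p_l\Lambda f\,dx)\,\Phi(\cdot-x_l)$. For $g\in\mathcal S$,
\[
 (\Lambda(f-\Pi f),g)=\int_\cO(g-\mathcal Pg)\Lambda f\,dx
 +\int_{\R^d\setminus\cO}g\,\Lambda f\,dx .
\]
Use \eqref{eq:BH} with $r=s-j$, and take the supremum over $\|g\|_{s-j}\le1$.
\end{proof}

\begin{lem}\label{lem:inverse}
For $v\in V$ and integers $0\le j'\le j\le2$, we have
$\|v\|_{s+j}\le Cq^{j'-j}\|v\|_{s+j'}$.
\end{lem}

\begin{proof}
Write $w=\Lambda v=\sum_l\alpha_l\delta_{x_l}$, $r=s-j$ and $r'=s-j'$. We must show
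that $\|w\|_{-r}\le Cq^{r-r'}\|w\|_{-r'}$. This is clear for the part of $\widehat w$
on $\{|\xi|<1/q\}$.

The summands of $f=\sum_l\alpha_l\zeta((\cdot-x_l)/q)$ have disjoint supports. Hence
$\|f\|_p\le Cq^{d/2-p}|\alpha|$ for integers $p\ge0$, and by interpolation for real
$p\ge0$. Since $|\alpha|^2=(w,f)$, we get $|\alpha|\le Cq^{d/2-r'}\|w\|_{-r'}$. Now
let $g\in H^r$ with $\widehat g=0$ on $\{|\xi|<1/q\}$. The scaled Sobolev inequality
on the disjoint balls of radius $q/2$ about the $x_l$ gives
\[
 \sum_l|g(x_l)|^2\le Cq^{-d}\bigl(\|g\|_0^2+q^{2r}\|g\|_r^2\bigr)\le Cq^{2r-d}\|g\|_r^2 .
\]
Thus $|(w,g)|\le Cq^{r-r'}\|w\|_{-r'}\|g\|_r$, which bounds the remaining part of
$\widehat w$.
\end{proof}

\section{Convergence of the collocation method}\label{sec:3}

Let $0=t_0<\dots<t_n=T$, $\Delta t_i=t_{i+1}-t_i$, $\Delta t=\max_i\Delta t_i$ and
$\Delta_iW_k=W_k(t_{i+1})-W_k(t_i)$. The scheme of \cite{nak} is
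\begin{equation}\label{eq:scheme}
 u^h(t_0)=u_0,\qquad
 u^h(t_{i+1})=u^h(t_i)+\sum_{k=0}^mL_kIu^h(t_i)\,\Delta_iW_k .
\end{equation}
We also estimate the reconstruction $v_i=Iu^h(t_i)$ from the nodal values, which is
the quantity used in the computations of \cite{nak}. It satisfies
\begin{equation}\label{eq:v}
 v_0=Iu_0,\qquad v_{i+1}=v_i+\sum_{k=0}^mIL_kv_i\,\Delta_iW_k .
\end{equation}

\begin{assum}\label{as:kernel}
One of the following holds, and $\ell$ is defined accordingly.
\begin{enumerate}
\item[(P)] $\lambda>\epsilon\bar\lambda$. In this case $\ell=1$.
\item[(D)] $\nu\ge s+2$. In this case $\ell=2$.
\end{enumerate}
\end{assum}

\begin{rem}
For $\Phi=\Phi_{d,\tau}$, condition (P) means $\lambda>0$ if $d$ is even, and
$2^{\tau+(d-1)/2}\lambda>\bar\lambda$ if $d$ is odd. So every uniformly parabolic
equation satisfies (P) with all sufficiently smooth standard kernels. Condition (D)
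places no restriction on the equation.
\end{rem}

The nodal values depend only on $u_0|_\Gamma$, so the scheme receives no information
from outside $\cO$. We measure the effect of this truncation by
\[
 \eta(R)^2=\sup_{t\le T}\E\Bigl[\|\Lambda u(t)\|_{L^2(\R^d\setminus\cO)}^2
 +\sum_{k=0}^m\|\Lambda L_ku(t)\|_{L^2(\R^d\setminus\cO)}^2\Bigr].
\]
By Lemma \ref{lem:tail} below, $\eta(R)\to0$ as $R\to\infty$, and the decay is faster
than any power of $R$ if $u_0\in\mathcal S$. We write
$\cO'=\{x:\max_j|x^j|<R-\log(1/h)\}$ for the interior cube, where $x^1,\dots,x^d$ are
the coordinates of $x$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:eq} and \ref{as:kernel} hold. There are $h_0,c_0>0$ such that
the following estimates hold whenever $h\le h_0$ and $\Delta t\le c_0q^{2\ell}$.
\begin{enumerate}[\rm (i)]
\item With no further condition on $\Gamma$,
\[
 \E\max_i\sup_{x\in\R^d}|u(t_i,x)-u^h(t_i,x)|^2+\max_i\E\|u(t_i)-v_i\|_s^2
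 \le C\bigl(\Delta t+h^{2(s-\ell)}+\eta(R)^2\bigr).
\]
In particular, the scheme converges as $h\to0$ and $R\to\infty$.
\item Fix $\varrho>0$ and $r\in[0,s-3]$. If $h\le\varrho q$ and $R>\log(1/h)$, then
\begin{multline*}
 \max_i\E\Bigl[\|u(t_i)-u^h(t_i)\|_{H^r(\cO')}^2
 +\|u(t_i)-v_i\|_{H^{r+2-\ell}(\cO')}^2\Bigr]\\
 \le C\bigl(\Delta t+h^{4(s-\ell)-2r}+h^{2(s-\ell-r)}\eta(R)^2\bigr).
\end{multline*}
\end{enumerate}
\end{thm}

Since $s-3\ge(d+1)/2$, part (ii) includes pointwise bounds on $\cO'$. In case (P),
the choice $r=(d+1)/2$ gives the mean-square bound $C(\Delta t+h^{2\tau-2})$, with no
truncation term and no extra decay of $u_0$. If $u_0\in\mathcal S$ and
$R\ge h^{-\kappa}$ with $\kappa>0$, then in both cases the pointwise bound
$C(\Delta t+h^p)$ holds for every $p<4(s-\ell)-d$.

\begin{thm}\label{thm:sharp}
Let Assumption \ref{as:eq} and condition {\rm(P)} hold, and let
$0\ne u_0\in\mathcal S$. Fix $\varrho,\kappa>0$, and suppose that $h\le\varrho q$,
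$R\ge h^{-\kappa}$ and $\Delta t\le h^{4s-4}$. Then, for all sufficiently small $h$,
\[
 c\,h^{4s-4}\le\max_i\E\|u(t_i)-v_i\|_{L^2(\cO')}^2\le Ch^{4s-4}.
\]
If $d=1$, so that $4s-4=4\tau$, the same two bounds hold for
$\max_i\sup_{x\in\cO'}\E|u(t_i,x)-v_i(x)|^2$.
\end{thm}

\begin{rem}\label{rem:balance}
The number $\kappa_h$ in \eqref{eq:old} is at least
$\max_j|L_0If(x_j)|$ for every $f$ with $|f|\le1$. Suppose that
$\theta^{\mathsf T}a(x_*)\theta>0$ for some $x_*$ and $\theta$, and let $h\to0$ and
$R\to\infty$. Take a node $x_j$ within $h$ of $x_*$, a fixed smooth cutoff
$0\le\chi\le1$ equal to one near $x_*$, and
$f(x)=\chi(x)\cos(h^{-1/s}\theta^{\mathsf T}(x-x_j))$. Lemma \ref{lem:approx}(i) and
interpolation of norms give $\|\chi(f-If)\|_{s-1}\le Ch\|f\|_s\le C$. Since
$s-1>d/2+2$, it follows that
$\kappa_h\ge|L_0f(x_j)|-C\ge ch^{-2/s}-C$. Thus \eqref{eq:old} tends to infinity
whenever $a\not\equiv0$.
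\end{rem}

We prepare the proofs of the two theorems with two lemmas.

\begin{lem}\label{lem:tail}
We have $\eta(R)\to0$ as $R\to\infty$. If $u_0\in\mathcal S$, then
$\sup_t\E\|\langle x\rangle^pSu(t)\|_0^2<\infty$ for every $p\ge0$ and every
continuous linear operator $S$ on $\mathcal S$. In particular,
$\eta(R)\le C_pR^{-p}$ in that case.
\end{lem}

\begin{proof}
The paths of $\Lambda u$ and $\Lambda L_ku$ are almost surely compact in $L^2$, so the
first assertion follows by dominated convergence. For the second, apply
Lemma \ref{lem:forced} with $e=u$, $f_k=0$, $\ell=2$, an integer $r$, and
$\omega=\langle x\rangle^p\langle x/j\rangle^{-p}$. The constant is independent of
$j\ge1$, so Fatou's lemma gives $\sup_t\E\|\langle x\rangle^pu(t)\|_r^2<\infty$.
These norms generate the topology of $\mathcal S$.
\end{proof}

For $f,g\in H^{s+2}$ put
\[
 \cB(f,g)=(L_0f,g)_\Phi+(f,L_0g)_\Phi+\sum_{k=1}^m(L_kf,L_kg)_\Phi .
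\]

\begin{lem}\label{lem:coercive}
Under Assumption \ref{as:kernel}, there are $\delta,K>0$ such that
\[
 \cB(f,f)\le-\delta\|f\|_{s+2-\ell}^2+K\|f\|_\Phi^2,\qquad f\in H^{s+2}.
\]
\end{lem}

\begin{proof}
In case (P) choose $\epsilon'>\epsilon$ with $\lambda>\epsilon'\bar\lambda$, and in
case (D) put $\epsilon'=0$. By \eqref{eq:mu}, we can write $\mu=\mu_1+\mu_2$ with real
even functions satisfying $|\mu_1|\le\epsilon'$ and
$|\mu_2|\le C\langle\xi\rangle^{-2}$. Split $\cB(f,f)$ into the three parts
corresponding to $1$, $\mu_1$ and $\mu_2$, and put $g=J^sf$.

By Lemma \ref{lem:energy} with $\omega=1$, the first part is at most
$-\lambda\|\nabla g\|_0^2+C\|g\|_0^2$. The part with $\mu_2$ is at most
\[
 C\|L_0f\|_{s-2}\|f\|_s+C\sum_{k=1}^m\|L_kf\|_{s-1}^2\le C\|g\|_0^2 .
\]
Let $\gamma_k$ be the $k$th column of $\gamma$. We have
$2J^sL_0J^{-s}-\dv(a\nabla\,\cdot\,)\in\Psi^1$ and
$J^sL_kJ^{-s}-\gamma_k^{\mathsf T}\nabla\in\Psi^0$. Writing $\mu_1$ also for the
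Fourier multiplier, we can therefore bound the remaining part by
\[
 -(a\nabla g,\mu_1\nabla g)
 +\sum_{k=1}^m\bigl(\mu_1(\gamma_k^{\mathsf T}\nabla g),\gamma_k^{\mathsf T}\nabla g\bigr)
 +C\epsilon'\|g\|_1\|g\|_0
 \le\epsilon'\bar\lambda\|\nabla g\|_0^2+C\epsilon'\|g\|_1\|g\|_0 .
\]
In case (P), Young's inequality finishes the proof. In case (D) we have shown that
$\cB(f,f)\le C\|f\|_s^2$, which is the assertion for $\ell=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\cE=\Delta t+h^{2(s-\ell)}+\eta(R)^2$, $u_i=u(t_i)$ and $e_i=u_i-v_i$. We take
$c_0\le1$. The constants below do not depend on $c_0$.

\emph{Step 1: the error equation.}
Let $z_i=v_i-\Pi u_i\in V$. By \eqref{eq:zakai}, \eqref{eq:v} and $I\Pi=\Pi$,
\begin{equation}\label{eq:z}
 z_{i+1}=z_i+\sum_{k=0}^m\int_{t_i}^{t_{i+1}}I\bigl(L_kz_i+g_k(t)\bigr)\,dW_k(t),
\end{equation}
where
\[
 g_k(t)=-L_k(1-\Pi)u_i+L_k(u_i-u(t))+(1-\Pi)L_ku(t).
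\]
Lemma \ref{lem:approx}(ii) and \eqref{eq:holder} show that
$\E\|g_k(t)\|_{s+j-\sigma_k}^2\le C(\Delta t+h^{2(s-j)}+\eta(R)^2)$ for $j=1,2$. As
$q\le2h$, this gives
\begin{equation}\label{eq:g}
 \sum_{k=0}^m\E\|g_k(t)\|_{s+\ell-\sigma_k}^2+q^2\,\E\|g_0(t)\|_s^2\le C\cE .
\end{equation}
Also $z_0=I(1-\Pi)u_0$, so $\|z_0\|_\Phi^2\le C\cE$.

\emph{Step 2: stability.}
Write \eqref{eq:z} as $z_{i+1}=z_i+X+Y$, where $X$ is the term with $k=0$. Put
$Z_i=\E\|z_i\|_{s+2-\ell}^2$. Integrals in this step are over $[t_i,t_{i+1}]$. We have
$\E(z_i,Y)_\Phi=0$. Since $I$ is an orthogonal projection and $z_i\in V$, It\^o's
isometry gives
\begin{align*}
 2\E(z_i,X)_\Phi+\E\|Y\|_\Phi^2
 &\le\E\int\Bigl\{\cB(z_i,z_i)+2(z_i,g_0)_\Phi
   +\sum_{k=1}^m\bigl(2(L_kz_i,g_k)_\Phi+\|g_k\|_\Phi^2\bigr)\Bigr\}dt\\
 &\le\Delta t_i\bigl(-\tfrac34\delta Z_i+K\E\|z_i\|_\Phi^2+C\cE\bigr).
\end{align*}
For the second inequality, \eqref{eq:dual} bounds the cross term containing $g_k$ by
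$C\|z_i\|_{s+2-\ell}\|g_k\|_{s+\ell-\sigma_k}$, and we then use
Lemma \ref{lem:coercive}, Young's inequality and \eqref{eq:g}.

Next, Lemma \ref{lem:inverse}, \eqref{eq:g} and $\Delta t\le c_0q^{2\ell}$ give
\begin{align*}
 \E\|X\|_\Phi^2&\le C\Delta t\,\E\int\bigl(\|z_i\|_{s+2}^2+\|g_0\|_s^2\bigr)dt
 \le C\Delta t_i(c_0Z_i+\cE),\\
 \E\|Y\|_\Phi^2&\le C\E\int\Bigl(\|z_i\|_{s+1}^2+\sum_{k=1}^m\|g_k\|_s^2\Bigr)dt
 \le C\Delta t_i(q^{2-2\ell}Z_i+\cE).
\end{align*}
The term $IL_0z_i$ is known at time $t_i$, so it is uncorrelated with $Y$. Hence
\[
 2\E(X,Y)_\Phi=2\E\Bigl(\int Ig_0\,dt,\,Y\Bigr)_\Phi
 \le q^2\,\E\int\|g_0\|_\Phi^2\,dt+c_0q^{2\ell-2}\E\|Y\|_\Phi^2
 \le C\Delta t_i(c_0Z_i+\cE).
\]
If $c_0$ is small enough, these estimates add up to
\[
 \E\|z_{i+1}\|_\Phi^2+\tfrac12\delta\,\Delta t_iZ_i
 \le(1+K\Delta t_i)\E\|z_i\|_\Phi^2+C\Delta t_i\cE .
\]
Iterating, we obtain
\begin{equation}\label{eq:zbound}
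 \max_i\E\|z_i\|_s^2+\sum_{i<n}\Delta t_i\E\|z_i\|_{s+2-\ell}^2\le C\cE .
\end{equation}
Since $e_i=(1-\Pi)u_i-z_i$, it follows that $\max_i\E\|e_i\|_s^2\le C\cE$. Moreover,
\[
 u(t_i)-u^h(t_i)=\sum_{j<i}\sum_{k=0}^m\int_{t_j}^{t_{j+1}}L_k(u(t)-v_j)\,dW_k(t).
\]
The Cauchy--Schwarz inequality for $k=0$, Doob's inequality for $k\ge1$, and
\eqref{eq:holder} give $\E\max_i\|u(t_i)-u^h(t_i)\|_{s-2}^2\le C\cE$. As $s-2>d/2$,
this proves (i).

\emph{Step 3: the residuals.}
From now on $h\le\varrho q$. By \eqref{eq:zbound} and Lemmas \ref{lem:approx}(ii)
and \ref{lem:inverse},
\begin{equation}\label{eq:high}
 \sum_{i<n}\Delta t_i\E\|e_i\|_{s+j}^2\le Ch^{2(2-\ell-j)}\cE,\qquad j=1,2 .
\end{equation}
Define $\rho_{k,i}=(1-I)L_kv_i=(1-I)L_ku_i-(1-I)L_ke_i$. The best approximation
property of $I$ gives
$\|\rho_{k,i}\|_s\le C\|(1-\Pi)L_ku_i\|_s+C\|e_i\|_{s+\sigma_k}$. Therefore
\begin{equation}\label{eq:res}
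 \sum_{i<n}\Delta t_i\E\|\rho_{k,i}\|_s^2\le Ch^{2(2-\ell-\sigma_k)}\cE .
\end{equation}

The residuals vanish on $\Gamma$, which makes them much smaller in weak norms on
$\cO$. To exploit this, let $\phi$ be the convolution of the Lipschitz function
$(\max_j|x^j|-R+\log(1/h)-1)_+$ with $\zeta/\int\zeta$, and put $\omega=e^{-s\phi}$.
This is a weight whose derivative bounds do not depend on $h$ or $R$. It satisfies
$\omega\le1$ everywhere, $\omega=1$ on $\cO'$, and $\omega\le Ch^s$ outside $\cO$. If
$g\in H^s$ vanishes on $\Gamma$, then $\|\omega g\|_0\le Ch^s\|g\|_s$ by
Lemma \ref{lem:approx}(i), while $\|\omega g\|_s\le C\|g\|_s$. Consequently
\begin{equation}\label{eq:zeros}
 \|\omega g\|_p\le Ch^{s-p}\|g\|_s,\qquad 0\le p\le s,\quad g|_\Gamma=0 .
\end{equation}
Applying this to $e_0$ and to $\rho_{k,i}$, and using \eqref{eq:res}, we get
\begin{equation}\label{eq:res2}
 \|\omega e_0\|_{r+2-\ell}^2
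 +\sum_{k=0}^m\sum_{i<n}\Delta t_i\E\|\omega\rho_{k,i}\|_{r+2-\sigma_k}^2
 \le Ch^{2(s-\ell-r)}\cE .
\end{equation}

\emph{Step 4: the interior estimate.}
For $t_i\le t\le t_{i+1}$ put $v(t)=v_i+\sum_{k=0}^mIL_kv_i\,(W_k(t)-W_k(t_i))$. The
process $e=u-v$ satisfies the equation in Lemma \ref{lem:forced} with
\[
 f_k(t)=L_k(v(t)-v_i)+\rho_{k,i},\qquad t_i<t\le t_{i+1}.
\]
Since $IL_kv_i=L_kv_i-\rho_{k,i}$, estimate \eqref{eq:zeros} and
Lemma \ref{lem:inverse} give
\[
 \|\omega IL_kv_i\|_{s-1}\le C\|v_i\|_{s-1+\sigma_k}+Ch\|v_i\|_{s+\sigma_k}
 \le Ch^{1-\sigma_k}\|v_i\|_s .
\]
By (i), $\E\|v_i\|_s^2\le C$. As $r+2\le s-1$ and $\Delta t\le4h^2$, we deduce that
\[
 \E\|\omega L_k(v(t)-v_i)\|_{r+2-\sigma_k}^2\le C\E\|\omega(v(t)-v_i)\|_{s-1}^2
 \le C\bigl((\Delta t)^2h^{-2}+\Delta t\bigr)\le C\Delta t .
\]
Lemma \ref{lem:forced} and \eqref{eq:res2} now yield
$\max_i\E\|\omega e_i\|_{r+2-\ell}^2\le C(\Delta t+h^{2(s-\ell-r)}\cE)$. This is the
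bound for $v_i$ in (ii). Finally, subtracting \eqref{eq:v} from \eqref{eq:scheme}
gives
\[
 u^h(t_i)-v_i=e_0+\sum_{j<i}\sum_{k=0}^m\rho_{k,j}\,\Delta_jW_k .
\]
Hence $\E\|\omega(u^h(t_i)-v_i)\|_r^2\le Ch^{2(s-\ell-r)}\cE$ by \eqref{eq:res2}, and
(ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For small $h$ the hypotheses of Theorem \ref{thm:main}(ii) hold, and
$\cE\le Ch^{2s-2}$ by Lemma \ref{lem:tail}. The choice $r=0$ gives the upper bound in
$H^1(\cO')$, hence in $L^2(\cO')$, and also pointwise if $d=1$. Both lower bounds
will follow if we show that
\[
 \Theta:=\max_i\Bigl(\E\int_{\cO'}\langle x\rangle^{-2d}|e_i(x)|^2dx\Bigr)^{1/2}
 \ge c\,h^{2s-2}.
\]
Since $4s-4\ge2s$, it suffices to prove
\begin{equation}\label{eq:sandwich}
 c\,h^{2s-2}\le\sum_{i<n}\Delta t_i\E\|e_i\|_{s+1}^2\le C(\Theta+h^{2s}+\Delta t).
\end{equation}

\emph{The upper bound in \eqref{eq:sandwich}.}
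Both $(u_i,e_i)_\Phi$ and $\cB(u_i,e_i)$ have the form $(Su_i,e_i)$, with $S=\Lambda$
and $S=\Lambda L_0+L_0^*\Lambda+\sum_{k\ge1}L_k^*\Lambda L_k$, respectively. Split the
integral over $\cO'$ and its complement. Lemma \ref{lem:tail}, the bound
$\E\|e_i\|_0^2\le C$ and $R-\log(1/h)\ge h^{-\kappa}/2$ give
\begin{equation}\label{eq:weak}
 |\E(u_i,e_i)_\Phi|+|\E\cB(u_i,e_i)|\le C(\Theta+h^{2s}).
\end{equation}
By It\^o's formula, $\E\|u(t)\|_\Phi^2$ has derivative $\E\cB(u(t),u(t))$. A second
application shows that this derivative is Lipschitz in $t$. Thus
\[
 \E\|u_{i+1}\|_\Phi^2\ge\E\|u_i\|_\Phi^2+\Delta t_i\E\cB(u_i,u_i)-C\Delta t_i\Delta t .
\]
On the other hand, \eqref{eq:v} and the projection property of $I$ give
\[
 \E\|v_{i+1}\|_\Phi^2\le\E\|v_i\|_\Phi^2+\Delta t_i\E\cB(v_i,v_i)
 +C\Delta t_i\Delta t\,\E\|v_i\|_{s+2}^2 .
\]
Put $y_i=\E\|u_i\|_\Phi^2-\E\|v_i\|_\Phi^2=2\E(u_i,e_i)_\Phi-\E\|e_i\|_\Phi^2$. We
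subtract the two inequalities and use
$\cB(u_i,u_i)-\cB(v_i,v_i)=2\cB(u_i,e_i)-\cB(e_i,e_i)$. By Lemma \ref{lem:coercive}
and \eqref{eq:weak},
\[
 y_{i+1}\ge(1+K\Delta t_i)y_i+\delta\,\Delta t_i\E\|e_i\|_{s+1}^2
 -C\Delta t_i\bigl(\Theta+h^{2s}+\Delta t+\Delta t\,\E\|v_i\|_{s+2}^2\bigr).
\]
Here $y_0\ge0$ because $v_0=Iu_0$, and $y_n\le C(\Theta+h^{2s})$ by \eqref{eq:weak}.
Also $\sum_{i<n}\Delta t_i\E\|v_i\|_{s+2}^2\le C$ by \eqref{eq:high}. All partial
products of the factors $1+K\Delta t_i$ lie in $[1,e^{KT}]$, so iteration gives the
upper bound.

\emph{The lower bound in \eqref{eq:sandwich}.}
The function $\Lambda u_0$ is continuous and not identically zero. Replacing $u_0$ by
$-u_0$ if necessary, we may assume that $\Lambda u_0\ge c$ on some ball. Fix a smooth
$\chi\ge0$ supported in that ball and equal to one on a smaller ball $B$. Put
\[
 g(x)=\chi(x)\Bigl(1-\sum_j\zeta\bigl((x-x_j)/q\bigr)\Bigr).
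\]
Then $g\ge0$, $g|_\Gamma=0$ and $\|g\|_p\le Cq^{-p}$ for each $p\ge0$. The balls of
radius $q/2$ about the nodes are disjoint. Hence the balls of radius $q/4$ cover at
most a fraction $2^{-d}+O(q)$ of $B$, and $(\Lambda u_0,g)\ge c$ for small $h$.

Since $\Lambda v_i$ is a measure on $\Gamma$, we have
$(\Lambda e_i,g)=(\Lambda u_i,g)$. By \eqref{eq:holder} there is $t_*\in(0,T)$,
independent of the discretization, such that for $t_i\le t_*$
\[
 c/2\le\E(\Lambda e_i,g)\le Cq^{1-s}\,\E\|e_i\|_{s+1}.
\]
Square this inequality, multiply by $\Delta t_i$, and sum over $t_i\le t_*$. Since
$q\ge h/\varrho$, the lower bound follows.
\end{proof}

\section{Two one-dimensional examples}\label{sec:4}

In this section $d=1$ and $\Phi=\Phi_{1,\tau}$, so that $\nu=s=\tau+1$ and
$\epsilon=2^{-\tau}$.

The test problem in \cite[Section 4]{nak} has $a=\beta=1$, $\gamma=0$, $b=-\tanh$ and
$u_0(x)=(2\pi)^{-1/2}\cosh(x)e^{-x^2/2}$. It is solved there with $\tau=4$ on $N$
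equally spaced points, with $R=N^{5/6}/5$ and $h=q=2R/(N+1)$. Convergence for this
sequence is left open in \cite{nak}. Here $\lambda=\bar\lambda=1$ and
$\epsilon=1/16$, so (P) holds. For large $N$ and $\Delta t\le c_0h^2$,
Theorem \ref{thm:main}(ii) gives
\[
 \max_i\E\sup_{x\in\cO'}|u(t_i,x)-v_i(x)|^2\le C(\Delta t+h^{16}).
\]
By Theorem \ref{thm:sharp}, the exponent $16$ cannot be increased. The corresponding
exponent in \eqref{eq:old} is $5$.

The second example shows that Assumption \ref{as:kernel} cannot be dropped. The
oscillating term in \eqref{eq:asym} couples nodes at distance about one, and this
makes the scheme unstable when the drift has opposite signs at such nodes.

\begin{thm}\label{thm:div}
Let $d=1$, $\Phi=\Phi_{1,\tau}$ and $a=\gamma=0$, and let $\beta$ be as in
Assumption \ref{as:eq}. Let $b(x)=\chi(x)-\chi(x-1)$ with
$0\ne\chi\in C_0^\infty((-1/8,1/8))$, and fix $\kappa>0$. For $M\in\mathbb N$ let
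\[
 q=\frac1{M+1/2},\qquad R\ge q^{-\kappa},\qquad \Gamma=q\mathbb Z\cap(-R,R),
\]
and take any time grids with $\Delta t\to0$ as $M\to\infty$. Then there is
$u_0\in C_0^\infty(\R)$ such that
\[
 \limsup_{M\to\infty}\ \max_{x\in\Gamma\cap[-2,2]}\E|u(T,x)-u^h(T,x)|^2=\infty .
\]
\end{thm}

The proof uses a trace formula of Kac--Murdock--Szeg\H{o} type \cite{kms},
polynomial approximation to locate non-Hermitian spectra (compare \cite{gs}), and the
uniform boundedness argument from the Lax--Richtmyer theorem. All limits are taken as
$M\to\infty$.

\begin{proof}
\emph{Step 1: reduction to the infinite grid.}
Put $\theta_k=\theta+2\pi k$. By Poisson summation,
\[
 S(\theta):=\sum_{j\in\mathbb Z}\Phi(jq)e^{-\ii j\theta}
 =\sqrt{2\pi}\,q^{-1}\sum_{k\in\mathbb Z}\widehat\Phi(\theta_k/q)\ge c\,q^{2s-1}.
\]
For each integer $p\ge0$, the function $x^p\Phi(x)$ is a compactly supported piecewise
polynomial of class $C^{2s-2}$. Its derivative of order $2s$ is thus a finite measure,
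and $|\widehat\Phi^{(p)}(\xi)|\le C_p\langle\xi\rangle^{-2s}$. Hence
$|S^{(p)}|\le C_pq^{-p}S$. The Fourier coefficients $\alpha_j$ of $1/S$ therefore
satisfy $|\alpha_j|\le C_pq^{1-2s}|jq|^{-p}$ for $j\ne0$.

The function $Q=\sum_j\alpha_j\Phi(\cdot-jq)$ satisfies $Q(jq)=\delta_{j0}$. For
$x\in\Gamma\cap[-2,2]$, the cardinal function of $\Gamma$ at $x$ is thus
$Q_x=I(Q(\cdot-x))$. By the best approximation property,
\begin{equation}\label{eq:card}
 \sup|Q_x'-Q'(\cdot-x)|\le C\|Q_x-Q(\cdot-x)\|_\Phi
 \le C\sum_{|jq|\ge R-2}|\alpha_j|=O(q^p)\quad\text{for every }p .
\end{equation}
Poisson summation also shows that the numbers $w_j=qQ'(jq)$ satisfy
\[
 \sum_jw_je^{-\ii j\theta}=\ii\,\Sigma(\theta),\qquad
 \Sigma(\theta)=\frac{\sum_k\theta_k\widehat\Phi(\theta_k/q)}{\sum_k\widehat\Phi(\theta_k/q)} .
\]
For $|\theta|\le\pi$ we have
$\widehat\Phi(\theta_k/q)\le C\langle k\rangle^{-2s}\widehat\Phi(\theta/q)$. Hence
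$|\Sigma|\le C$.

\emph{Step 2: the limiting symbol.}
Our choice of $q$ gives $\cos(\theta_k/q)=(-1)^k\cos(\theta/q)$. By \eqref{eq:asym},
$\Sigma(\theta)-F(\theta,\theta/q)\to0$ for each $\theta\in(0,2\pi)$, where
\[
 F(\theta,y)=\frac{\sum_k\theta_k^{1-2s}\bigl(1+(-1)^{s+k}\epsilon\cos y\bigr)}
 {\sum_k\theta_k^{-2s}\bigl(1+(-1)^{s+k}\epsilon\cos y\bigr)}
 =\sum_{p\in\mathbb Z}F_p(\theta)e^{\ii py}.
\]
Since $\epsilon<1$, both $F$ and $\partial_y^2F$ are bounded. So the convergence also
holds in $L^2(0,2\pi)$, and $|F_p|\le C\langle p\rangle^{-2}$. The coefficients
$F_p=F_{-p}$ are real and continuous on $(0,2\pi)$. At $\theta=\pi$, pairing $k$ with
$-1-k$ gives
\[
 F(\pi,y)=(-1)^s\epsilon\pi\,
 \frac{\sum_{k\ge0}(-1)^k(2k+1)^{1-2s}}{\sum_{k\ge0}(2k+1)^{-2s}}\,\cos y .
\]
Thus $F_0(\pi)=0\ne F_1(\pi)$, and
\begin{equation}\label{eq:pos}
 F_1(\theta)^2-F_0(\theta)^2>0\qquad\text{for $\theta$ near }\pi .
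\end{equation}

Put $f_p(\theta)=F_p(\theta)e^{\ii p\theta/2}$, so that
$F(\theta,\theta/q)=\sum_pf_p(\theta)e^{\ii pM\theta}$. Write
$f[j]=(2\pi)^{-1}\int_0^{2\pi}f(\theta)e^{\ii j\theta}d\theta$. For fixed $p$,
Parseval's identity gives
\begin{equation}\label{eq:coef}
 \sum_{|j|\le M/2}\bigl|w_{j-pM}-\ii f_p[j]\bigr|^2\longrightarrow0 .
\end{equation}
Indeed, each $f_{p'}$ with $p'\ne p$ contributes only Fourier coefficients of index at
least $M/2$ in modulus, and $\sum_{p'}\|f_{p'}\|_{L^2}<\infty$.

\emph{Step 3: a trace formula.}
Let $\Gamma_*$ consist of the nodes $jq$ and $(j+M)q$ with $|j|\le M/4$. For large $M$,
both $b$ and $b'$ vanish at all other nodes. Consider the real matrix
\[
 G=\bigl(q\,b(x)Q_{x'}'(x)+q\,b'(x)\delta_{xx'}\bigr)_{x,x'\in\Gamma_*}.
\]
If $u_0$ vanishes on $\Gamma\setminus\Gamma_*$, then taking expectations in
\eqref{eq:scheme} gives
\begin{equation}\label{eq:mean}
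 \E u^h(T)|_{\Gamma_*}=\mathcal U\,u_0|_{\Gamma_*},\qquad
 \mathcal U=\prod_{i<n}\bigl(1+q^{-1}\Delta t_i\,G\bigr).
\end{equation}
With indices $|j|,|l|\le M/4$, put $X=\operatorname{diag}(\chi(jq))$ and
$\mathcal T(f)=(f[j-l])_{j,l}$. Define
\[
 \widetilde G=\ii\begin{pmatrix}X\mathcal T(f_0)&X\mathcal T(f_1)\\
 -X\mathcal T(f_{-1})&-X\mathcal T(f_0)\end{pmatrix},\qquad
 g=\ii\begin{pmatrix}f_0&f_1\\-f_{-1}&-f_0\end{pmatrix}.
\]
By Step 1 and $|\mathcal T(f)|\le\sup|f|$, the norms $|G|$ and $|\widetilde G|$ are
bounded. We have $b((j+M)q)=-\chi(jq)+O(q)$. Together with \eqref{eq:card} and
\eqref{eq:coef}, this shows that $q\|G-\widetilde G\|_{\mathrm F}^2\to0$, where
$\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The matrices have size at most $2/q$,
so $q\tr(G^p-\widetilde G^p)\to0$ for each integer $p\ge1$. We claim that
\begin{equation}\label{eq:trace}
 q\tr G^p\longrightarrow\frac1{2\pi}\int_\R\int_0^{2\pi}\chi(x)^p\tr g(\theta)^p\,d\theta\,dx .
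\end{equation}

It suffices to check this for $\widetilde G$. Suppose first that the entries of $g$
are trigonometric polynomials. The Toeplitz blocks are then banded and commute with
$X$ up to $O(q)$, and $X$ vanishes near both ends of the index range. So
$q\tr\widetilde G^p$ equals a Riemann sum for the integral, up to $O(q)$. In general,
replace the entries of $g$ by their Fej\'er means. These are uniformly bounded and
converge in $L^2$, and $q\|\mathcal T(f)\|_{\mathrm F}^2\le C\|f\|_{L^2}^2$ uniformly
in $M$. This proves \eqref{eq:trace}.

\emph{Step 4: an unstable eigenvalue.}
Let $z_j$ be the eigenvalues of $G$, counted with multiplicity. We claim that
$\liminf\max_j\re z_j>0$. If not, then $\max_j(\re z_j)_+\to0$ along a subsequence.
Since $\tr g=0$, formula \eqref{eq:trace} gives $q\sum_j\re z_j\to0$. Hence
$q\sum_j|\re z_j|\to0$ along this subsequence.

Note that $g^2$ is $F_1^2-F_0^2$ times the identity. Fix $A$ with $|G|^2\le A$ and
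$\chi^2|F_1^2-F_0^2|\le A$. Given $\varepsilon>0$, choose a real polynomial $P$ with
$P(0)=0$ and $|P(y)-y_+|\le\varepsilon$ on $[-A,A]$. Along the subsequence,
\[
 q\tr P(G^2)=q\sum_jP\bigl(-(\im z_j)^2\bigr)+o(1)\le2\varepsilon+o(1).
\]
By \eqref{eq:trace}, however, the left side converges to
\[
 \frac1\pi\int_{-1/8}^{1/8}\int_0^{2\pi}P\bigl(\chi^2(F_1^2-F_0^2)\bigr)\,d\theta\,dx
 \ge\frac1\pi\int_\R\chi^2dx\int_0^{2\pi}(F_1^2-F_0^2)_+\,d\theta-\varepsilon .
\]
For small $\varepsilon$ this contradicts \eqref{eq:pos}. Hence $G$ has an eigenvalue
with real part at least $c$ for all large $M$.

\emph{Step 5: divergence.}
Put $t^*=\max(\Delta t,q^{1/2})$, which tends to zero. By Step 4 and the concavity of
the logarithm, the spectral radius of $\mathcal U$ is at least
\[
 \prod_{i<n}(1+c\,\Delta t_i/q)\ge(1+c\,t^*/q)^{T/t^*}\ge(c\,q^{-1/2})^{T/t^*}.
\]
This grows faster than any power of $1/q$.

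Suppose that the theorem were false. Since $\sup_x\E|u(T,x)|^2<\infty$, the linear
functionals $u_0\mapsto\E u^h(T,x)$, with $M$ large and $x\in\Gamma_*$, would be
pointwise bounded on the Fr\'echet space of smooth functions supported in $[-2,2]$.
By the Banach--Steinhaus theorem, they would all be bounded by $C\|u_0\|_{C^p}$ for
some $p$. Take $u_0=\sum_{x\in\Gamma_*}y_x\,\zeta((\cdot-x)/q)$ with $|y_x|\le1$ in
\eqref{eq:mean}. It follows that the $\ell^\infty$ operator norm of $\mathcal U$ is at
most $Cq^{-p}$. This contradicts the growth of its spectral radius.
\end{proof}

\end{document}
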